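# Fully Coupled Monotone FBSΔEs: The Sharp Convergence Exponent Uniform in the State and Noise Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euler discretization turns a fully coupled forward-backward stochastic differential equation into a difference equation (FBSΔE) of the kind solved by Niu, Meng, Li and Tang under domination-monotonicity conditions. We determine how fast these FBSΔEs converge when the bound may not depend on the dimensions of the state and the Brownian motion. The coefficients are deterministic, Lipschitz and 1/2-Hölder in time. They satisfy the case of those conditions in which the forward coefficients are dominated, and the diffusion coefficient is strongly monotone in $z$ with modulus $\kappa\in(0,1)$. If the common constant in these assumptions is at least $3/\kappa$, the worst-case strong error with $N$ steps is $N^{-\gamma_*+o(1)}$, where $\gamma_*=\pi^{-1}\arcsin\kappa$. This exponent is below $1/2$ and tends to zero with $\kappa$. The lower bound comes from an explicit matrix equation driven by order $N^{1+\varepsilon}$ Brownian motions, and it applies to every method that observes them at $N$ fixed times. We also find the sharp dimension-free exponent for piecewise constant controls in a class of strongly convex problems with controlled diffusion.

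## 1 Introduction

Backward stochastic differential equations (BSDEs) with Lipschitz drivers were solved by Pardoux and Peng (1990). Coupling a BSDE in both directions with a forward equation gives a fully coupled forward-backward equation (FBSDE), which need not be solvable on a long interval (Antonelli, 1993). Monotonicity restores solvability (Hu and Peng, 1995; Peng and Wu, 1999). Yu (2022) extended these conditions to a domination-monotonicity framework.

Discretizing time leads to forward-backward stochastic difference equations (FBSΔEs). Niu, Meng, Li and Tang (2024) carried Yu's framework over to them and proved unique solvability with a pair of stability estimates. Their constants depend only on the horizon and the bounds in their assumptions, and they propose algorithms for high-dimensional systems as future work. This suggests improving their estimates into a discretization error bound that is free of the dimension. We determine how far that improvement can go.

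A hedging problem shows what is at stake. A firm holds $n$ positions exposed to $d$ risk factors. Under a hedge $u$ their terminal value is $x_0+\int_0^1(\sigma_0+u_t)\,dW_t$. With quadratic hedging costs and a convex terminal penalty, the optimality system is an FBSDE whose diffusion coefficient depends on $Z$. If the hedge may be set only $N$ times, the classical strong order $1/2$ suggests a loss of order $1/N$. Section 4 shows that the loss can be much larger when there are more risk factors than trading dates.

Let $W$ be a $d$-dimensional Brownian motion, and let $\Theta=(X,Y,Z)$ take values in $\mathbb R^n\times\mathbb R^n\times\mathbb R^{n\times d}$. We study
$$
\begin{cases}
dX_t=b(t,\Theta_t)\,dt+\sigma(t,\Theta_t)\,dW_t, & X_0=\Lambda(Y_0),\\
dY_t=f(t,\Theta_t)\,dt+Z_t\,dW_t, & Y_1=\Phi(X_1).
\end{cases}\tag{1.1}
$$
Put $h=1/N$, $t_k=kh$, $\Delta W_k=W_{t_{k+1}}-W_{t_k}$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_k}]$. The associated FBSΔE is
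$$
\begin{cases}
x_{k+1}=x_k+h\,b(t_k,\theta_k)+\sigma(t_k,\theta_k)\Delta W_k, & x_0=\Lambda(y_0),\\
y_k=\mathbb E_ky_{k+1}-h\,f(t_k,\theta_k), & y_N=\Phi(x_N),
\end{cases}\tag{1.2}
$$
where $\theta_k=(x_k,\mathbb E_ky_{k+1},z_k)$ and $z_k=h^{-1}\mathbb E_k[y_{k+1}\Delta W_k^\top]$. We write $\Gamma=(f,b,\sigma)$.

Under Assumptions 1–3 below, with $L\ge3/\kappa$, we prove that the supremum of the orders of convergence valid uniformly in $n$ and $d$ is
$$
\gamma_*=\frac1\pi\arcsin\kappa .
$$
Here $\kappa$ measures the strong monotonicity of $\sigma$ in $z$. The result relates to earlier work as follows.

(i) The stability estimate of Niu et al. (2024), applied to (1.2), can be made uniform in $N$, $n$ and $d$. Nevertheless, no single positive order holds uniformly in the dimensions across their framework. They use scalar noise, and (1.2) can be rewritten in that form (Remark 1). Our lower bound does need $d$ to grow with $N$.

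(ii) Order $1/2$ is known for decoupled equations (J. Zhang, 2004) and for coupled equations whose forward coefficients are free of $Z$, under weak coupling or monotonicity (Bender and Zhang, 2008). Reisinger, Stockinger and Zhang (2020a) reduce the error for monotone systems to path regularity. In (2020b) they prove that regularity when $\sigma$ is free of $Z$.

(iii) The closest result is that of X. Zhang (2026), who obtains order $1/2$ under a contraction condition that allows $Z$ in the diffusion coefficient. A version of our example satisfies that condition, so the constant in such a bound must grow polynomially with the dimension (Remark 2). The Lévy area bound of Clark and Cameron (1980) only excludes orders above $1/2$. To our knowledge, the loss of order found here is new.

(iv) The upper bound combines the change of variables of Minty (1962) with the angle between past and future of Helson and Szegő (1960). The lower bound rests on a quantitative form of the Keldysh–Lidskii theorem for Volterra operators (see Gohberg and Krein, 1969, Chapter V). The two arguments give the same exponent.

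Section 2 collects notation and analytic lemmas. Section 3 states and proves the main theorem. Section 4 treats the control problem, and Section 5 concludes.

## 2 Notations and Preliminaries

The filtration is the augmented filtration of $W$. Vectors, matrices and arrays carry the Euclidean norm $|\cdot|$. Processes are extended by zero outside $[0,1]$. The constants $c,C>0$ may change from line to line but **never depend on $n$, $d$ or $N$**. We use the following notation.

- $L^2_{\mathbb F}$ is the space of square-integrable progressive processes. The $L^2$ norm of a process, random variable or function is $\|\cdot\|$.
- For $F\in L^2(\mathcal F_1)$, the process $\mathcal Z(F)$ is defined by $F=\mathbb EF+\int_0^1\mathcal Z_t(F)\,dW_t$. Thus $\|\mathcal Z(F)\|\le\|F\|$.
- $\|A\|_2$ is the Hilbert–Schmidt norm, and $\delta_N(A)=\inf\{\|A-A'\|_2:\operatorname{rank}A'\le N\}$.
- $\operatorname{abs}A=(A^*A)^{1/2}$. For self-adjoint $A,A'$, and hence for skew-adjoint ones,
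$$\|\operatorname{abs}A-\operatorname{abs}A'\|_2\le\|A-A'\|_2\tag{2.1}$$
(Araki and Yamagami, 1981). This follows by expanding both sides in eigenbases of $A$ and $A'$.
- For a fixed $\gamma\in(0,1/2)$ and a vector-valued $\varphi\in L^2(\mathbb R)$,
$$[\varphi]^2=\iint_{\mathbb R^2}\frac{|\varphi(t)-\varphi(s)|^2}{|t-s|^{1+2\gamma}}\,ds\,dt=c_\gamma\int|\omega|^{2\gamma}|\widehat\varphi(\omega)|^2d\omega .$$
If $\varphi$ is supported in $[0,1]$, then $\|\varphi\|\le C[\varphi]$.
- With $D$ the Malliavin derivative, and $q(F)=\infty$ for $F\notin\mathbb D^{1,2}$,
$$q(F)^2=\mathbb E\big([D_\cdot F]^2\big),\qquad [\![U]\!]^2=\mathbb E\big([U_\cdot]^2\big)+\int_0^1q(U_t)^2dt .$$

We first bound the angle between past and future, by the argument of Helson and Szegő (1960).

**Lemma 1.** *Let $\varphi_-,\varphi_+\in L^2(\mathbb R)$ be supported in $(-\infty,r]$ and $[r,\infty)$ respectively. Then, with infinite values allowed,*
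$$
(1-\sin\pi\gamma)\big([\varphi_-]^2+[\varphi_+]^2\big)\le[\varphi_-+\varphi_+]^2\le(1+\sin\pi\gamma)\big([\varphi_-]^2+[\varphi_+]^2\big).
$$
*In particular $[\![U1_J]\!]\le C[\![U]\!]$ for every interval $J$.*

**Proof.** Take $r=0$ and put $w_R(\omega)=\big(i\omega/(1+i\omega/R)\big)^{2\gamma}$. This function is bounded and analytic in the lower half-plane, and $|\arg w_R|\le\pi\gamma$. The product $\widehat\varphi_+\cdot\overline{\widehat\varphi_-}$ lies in the Hardy space $H^1$ of that half-plane, so its integral against $w_R$ vanishes. The bound on the argument gives
$$\big||w_R|-\cos(\pi\gamma)\,w_R\big|\le\sin(\pi\gamma)\,|w_R|.$$
Therefore
$$
2\Big|\int|w_R|\,\widehat\varphi_+\cdot\overline{\widehat\varphi_-}\Big|\le\sin(\pi\gamma)\int|w_R|\big(|\widehat\varphi_+|^2+|\widehat\varphi_-|^2\big).
$$
This proves both inequalities for the weight $|w_R|$, which increases to $|\omega|^{2\gamma}$ as $R\to\infty$. For the last assertion, cut at the two endpoints of $J$. ∎

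**Lemma 2.** *For $U\in L^2_{\mathbb F}$ and $F=\int_0^1U\,dW$,*
$$
(1-\sin\pi\gamma)[\![U]\!]^2\le q(F)^2\le(1+\sin\pi\gamma)[\![U]\!]^2 .
$$

**Proof.** We have $F\in\mathbb D^{1,2}$ if and only if $U\in L^2(0,1;\mathbb D^{1,2})$, and then $D_sF=U_s+\int_s^1D_sU_r\,dW_r$ (Nualart, 2006, Lemma 1.3.4). If these conditions fail, all three terms are infinite. Otherwise write $U_s=\mathbb EU_s+\int_0^1H(s,r)\,dW_r$. The Itô isometry gives
$$
\begin{aligned}
q(F)^2&=[\mathbb EU]^2+\mathbb E\int_0^1[H(\cdot,r)+D_\cdot U_r]^2dr,\\
[\![U]\!]^2&=[\mathbb EU]^2+\mathbb E\int_0^1\big([H(\cdot,r)]^2+[D_\cdot U_r]^2\big)dr .
\end{aligned}
$$
By adaptedness, $H(s,r)=0$ for $s<r$ and $D_sU_r=0$ for $s>r$. Apply Lemma 1 for each $r$. ∎

**Lemma 3.** *(i) Both $q$ and $[\![\cdot]\!]$ are lower semicontinuous under $L^2$ convergence.*

*(ii) We have $q(\Psi(F))\le\operatorname{Lip}(\Psi)\,q(F)$. Suppose that $|g(t,0)|\le L_0$ and, for $v=(v_1,v_2)$,*
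$$|g(t,v)-g(s,v')|\le L_1|v_1-v_1'|+L_2|v_2-v_2'|+L_0(1+|v|)|t-s|^{1/2}.$$
*If $U=(U^1,U^2)$ vanishes outside an interval $J\subset[0,1]$, then*
$$[\![1_J\,g(\cdot,U)]\!]\le L_1[\![U^1]\!]+L_2[\![U^2]\!]+CL_0(1+\|U\|).$$

*(iii) Let $I=(a,a+\tau]\subset[0,1]$, $F\in L^2(\mathcal F_a)$ and $S_t=1_I(t)\big(F+\int_a^t\beta\,ds+\int_a^tv\,dW\big)$. Then*
$$[\![S]\!]\le C\tau^{1/2-\gamma}\big(\|F\|+q(F)+[\![\beta]\!]+[\![v]\!]\big).$$

*(iv) On $(t_k,t_{k+1}]$ let $U^N$ be the average of $U$ over $(t_k-h,t_k]$. Then $\|U-U^N\|\le Ch^\gamma[\![U]\!]$.*

**Proof.** (i) After adding the $L^2$ norm, each seminorm defines a Hilbert space continuously embedded in $L^2$. Use weak compactness.

(ii) For smooth $g$ and $F=(F_1,F_2)$, the chain rule bounds $|(D_s-D_{s'})g(t,F)|$ by $\sum_iL_i|(D_s-D_{s'})F_i|$. Mollification and (i) extend the resulting bound on $q$ to Lipschitz maps. For the time increments, use the hypothesis when $s,t\in J$. When only $t\in J$, use $|g(t,U_t)|\le\sum_iL_i|U^i_t-U^i_s|+L_0$ and $[1_J]\le C$. Minkowski's inequality completes the proof.

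(iii) Let $R$ denote the sum in parentheses. Lemmas 1 and 2 give $\|S_t\|+q(S_t)\le CR$, so $\int q(S_t)^2dt\le C\tau R^2$. Pairs $(s,t)$ with exactly one entry in $I$ contribute at most $C\tau^{1-2\gamma}R^2$ to $\mathbb E([S]^2)$. For $s<t$ in $I$,
$$\mathbb E|S_t-S_s|^2\le2\,\mathbb E\int_s^t(|\beta_u|^2+|v_u|^2)\,du .$$
For fixed $u$, the integral of $(t-s)^{-1-2\gamma}$ over $s<u<t$ in $I$ is at most $C\tau^{1-2\gamma}$. Hence these pairs obey the same bound.

(iv) Use Jensen's inequality and the fact that the two times differ by at most $2h$. ∎

Next we turn to Volterra operators. The Keldysh–Lidskii theorem implies that the singular values of the operator below are not $o(j^{-\alpha})$. We need a bound for every $N$, and we obtain it by the same Phragmén–Lindelöf method.

**Lemma 4.** *Let $K\neq0$ act on complex $L^2(0,1)$, with a square-integrable kernel that vanishes on one side of the diagonal. Suppose that its numerical range lies in the closed sector $\Sigma=\{|\arg z|\le\pi\alpha/2\}$, where $1/2<\alpha<1$. Then there is $c=c(K,\alpha)>0$ such that*
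$$\delta_N(K)\ge cN^{1/2-\alpha}\qquad\text{for all }N\ge1 .$$

**Proof.** Cauchy–Schwarz for sectorial forms gives
$$
|\langle Kv,w\rangle|\le C\,(\operatorname{Re}\langle Kv,v\rangle)^{1/2}(\operatorname{Re}\langle Kw,w\rangle)^{1/2}.\tag{2.2}
$$
Taking $w=Kv$ shows that $K^2\ne0$. Fix a unit vector $u$ with $\langle K^2u,u\rangle\neq0$. A Volterra operator is quasinilpotent, so $g(z)=\langle(1-zK)^{-1}u,u\rangle$ is entire.

*Step 1: $g$ grows quickly.* For $z\notin\Sigma$, the numerical range gives $|g(z)|\le|z|/\operatorname{dist}(z,\Sigma)$. Outside the interior of the translate $\Sigma-1$, this distance is at least $\sin(\pi\alpha/2)$. So the nonconstant entire function $g_1(z)=(g(z)-1)/z$ is bounded there by some $C_0$.

By Liouville's theorem, $\log(|g_1(z_0)|/C_0)\ge1$ at some interior point $z_0$ of $\Sigma-1$. In the truncated sector $\{z\in\Sigma-1:|z+1|<r\}$, the circular arc has harmonic measure $O(r^{-1/\alpha})$ at $z_0$. The two-constants theorem and the maximum principle now yield
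$$
\max_{|z|=r}\log|1+g(z)|\ge c\,r^{1/\alpha}\qquad\text{for all large }r.\tag{2.3}
$$

*Step 2: low rank limits the growth.* Put $\delta=\delta_N(K)$ and let $K'$ attain this distance. Let $P$ be the orthogonal projection onto the span of $u$ and the ranges of $K'$ and $K'^*$. It has rank $m\le2N+1$, and $\|K-PKP\|_2\le\delta$. Put $T=\operatorname{tr}(PKP)\in\Sigma$.

Choose orthonormal bases $(e_j)$ and $(e_j')$ of the range of $P$ from a singular value decomposition of $PKP$. By (2.2),
$$
\sum_{j\le m}\|Ke_j\|\le\sum_{j\le m}\langle Ke_j,e_j'\rangle+\sqrt m\,\delta\le C\operatorname{Re}T+\sqrt m\,\delta.\tag{2.4}
$$
We claim that, for $\lambda\in\{0,1\}$ and $|z|=r$,
$$
|1+\lambda g(z)|\le\exp\big(\operatorname{Re}(zT)+r^2\delta^2/2\big)\prod_{j\le m}\big(2+r\|Ke_j\|\big).\tag{2.5}
$$

To see this, average the kernel over the off-diagonal squares of a grid and put zero on the diagonal squares. This gives nilpotent finite-rank operators $K_l$ with $\|K_l-K\|_2\to0$. Work in a finite-dimensional space containing the range of $P$ and the step functions of the grid, and complete $(e_j)$ to an orthonormal basis. Since $\det(1-zK_l)=1$,
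$$1+\lambda\langle(1-zK_l)^{-1}u,u\rangle=\det(1-zK_l+\lambda uu^*).$$
Apply Hadamard's inequality. A column with $j\le m$ has norm at most $2+r\|K_le_j\|$. A column with $j>m$ has squared norm at most
$$\exp\big(-2\operatorname{Re}(z\langle K_le_j,e_j\rangle)+r^2\|K_le_j\|^2\big).$$
As $\operatorname{tr}K_l=0$, these exponents sum to $2\operatorname{Re}(z\operatorname{tr}PK_lP)+r^2\|K_l(1-P)\|_2^2$. Letting $l\to\infty$ proves (2.5).

Now use (2.4) and $\log(2+x)\le\epsilon x+C_\epsilon$ with a small fixed $\epsilon$. We get
$$
\log|1+\lambda g(z)|\le C(N+r^2\delta^2)+\tfrac r2\operatorname{Re}T+\operatorname{Re}(zT).
$$
The choice $\lambda=0$, $z=-r$ shows that $r|T|\le Cr\operatorname{Re}T\le C(N+r^2\delta^2)$. The choice $\lambda=1$ and (2.3) then give $c\,r^{1/\alpha}\le C(N+r^2\delta^2)$. With $r=(C_1N)^\alpha$ and $C_1$ large, this forces $r^2\delta^2\ge N$. ∎

## 3 FBSΔEs with Domination-Monotonicity Conditions

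Fix $L\ge1$ and $\kappa\in(0,1)$. A hat now denotes the difference of two arguments, as in $\hat\theta=\theta-\bar\theta$.

**Assumption 1.** The coefficients are deterministic. The maps $\Lambda$, $\Phi$ and $\Gamma(t,\cdot)$ are $L$-Lipschitz and have norm at most $L$ at the origin. Moreover,
$$|\Gamma(t,\theta)-\Gamma(s,\theta)|\le L(1+|\theta|)|t-s|^{1/2}.$$

**Assumption 2.** There are linear maps $M$ and $Q_t$ of operator norm at most $L$, with $Q_t$ measurable in $t$, such that the following hold.

(i) (domination) $|\Lambda(y)-\Lambda(\bar y)|\le L|M\hat y|$, and for $g=b,\sigma$,
$$|g(t,x,y,z)-g(t,x,\bar y,\bar z)|\le L|Q_t(\hat y,\hat z)|.$$

(ii) (monotonicity) $\langle\Lambda(y)-\Lambda(\bar y),\hat y\rangle\le-|M\hat y|^2/L$, $\ \langle\Phi(x)-\Phi(\bar x),\hat x\rangle\ge0$, and
$$\langle\Gamma(t,\theta)-\Gamma(t,\bar\theta),\hat\theta\rangle\le-|Q_t(\hat y,\hat z)|^2/L .$$

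**Assumption 3.** With $\hat\sigma=\sigma(t,x,y,z)-\sigma(t,x,y,\bar z)$,
$$2\langle\hat\sigma,\hat z\rangle\le-\kappa\big(|\hat\sigma|^2+|\hat z|^2\big).$$

**Remark 1.** (i) Assumption 2 is Case 1 of the conditions of Yu (2022) and Niu et al. (2024). By Yu's theorem, Assumptions 1 and 2 give (1.1) a unique square-integrable adapted solution.

(ii) Assumption 3 holds for some $\kappa$ whenever $-\sigma$ is Lipschitz and strongly monotone in $z$. It is equivalent to
$$
|\hat\sigma+\hat z|\le\rho\,|\hat\sigma-\hat z|,\qquad\rho=\sqrt{\frac{1-\kappa}{1+\kappa}}.\tag{3.1}
$$
With $\gamma_*=\pi^{-1}\arcsin\kappa$, we have $\rho^{-1}=\tan\big(\frac\pi2(\frac12+\gamma_*)\big)$.

(iii) System (1.2) is an FBSΔE with scalar noise once step $k$ is split into $d$ substeps with noises $\omega=h^{-1/2}\Delta W_k^j$. Adjoin forward variables $a^2,\dots,a^d$ with initial value $0$, and backward variables $w^2,\dots,w^d$ with terminal value $0$. In each substep let $y'$, $w'$ and $z'$ be the conditional expectations of the next $y$, the next $w$, and the next $y$ times $\omega$.

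In substep 1, evaluate the coefficients at $t_k$ and $\theta=(x,y',h^{-1/2}(z',w'^2,\dots,w'^d))$, and use
$$x\mapsto x+hb+\sqrt h\,\sigma^1\omega,\qquad a^j\mapsto\sqrt h\,\sigma^j,\qquad y=y'-hf,\qquad w=0 .$$
In substep $j\ge2$, use
$$x\mapsto x+a^j\omega,\qquad a\mapsto a,\qquad y=y',\qquad w^l=w'^l+1_{\{l=j\}}z' .$$
Then $\theta=\theta_k$. The monotonicity pairing equals $h\langle\Gamma(t_k,\theta)-\Gamma(t_k,\bar\theta),\hat\theta\rangle$ in substep 1. It vanishes in the other substeps, whose forward coefficients involve no backward variables. The main theorem of Niu et al. (2024) therefore gives (1.2) a unique square-integrable adapted solution.

Define the strong error by
$$
e_N^2=\max_k\mathbb E\big(|X_{t_k}-x_k|^2+|Y_{t_k}-y_k|^2\big)+\sum_k\mathbb E\int_{t_k}^{t_{k+1}}|Z_t-z_k|^2dt .
$$

**Theorem 1.** *Let $\kappa\in(0,1)$ and $\gamma_*=\pi^{-1}\arcsin\kappa$.*

*(a) Under Assumptions 1–3, for every $\gamma\in(0,\gamma_*)$ we have $e_N\le CN^{-\gamma}$, where $C$ depends only on $L$, $\kappa$ and $\gamma$.*

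*(b) For each $d\ge2$ there is a system satisfying Assumptions 1–3 with $L=3/\kappa$, $n=(d+1)^2$, $b=f=\Lambda=0$ and $\sigma$ affine in $z$, for which the following holds. There are constants $c=c(\kappa)>0$ and, for each $\varepsilon>0$, $d_0=d_0(\kappa,\varepsilon)$ such that, whenever $d\ge d_0N^{1+\varepsilon}$,*
$$
\big\|X_1-\psi(W_{\tau_1},\dots,W_{\tau_N})\big\|\ge cN^{-\gamma_*}\tag{3.2}
$$
*for all deterministic $\tau_1,\dots,\tau_N\in[0,1]$ and all Borel maps $\psi$. For such $d$ and $N$, there is also a $1$-Lipschitz function $\phi$ with*
$$
\mathbb E\phi(X_1)-\mathbb E\phi(x_N)\ge cN^{-\gamma_*}.\tag{3.3}
$$

*Consequently, for $L\ge3/\kappa$, the supremum of $e_N$ over all dimensions and all systems satisfying Assumptions 1–3 is $N^{-\gamma_*+o(1)}$.*

We begin with the upper bound, and first note that
$$
\sup_t\big(\|X_t\|+\|Y_t\|\big)+\|Z\|\le C.\tag{3.4}
$$
Indeed, call the left side $\mathcal E$ and put $\mathcal D=|MY_0|^2+\|Q(Y,Z)\|^2$. Domination, Gronwall's lemma and the standard BSDE estimate give $\mathcal E^2\le C(1+\mathcal D)$. Itô's formula for $\langle X,Y\rangle$ and monotonicity give $\mathcal D\le C\mathcal E$. None of these steps involves the dimensions.

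**Lemma 5.** *Under Assumptions 1–3, $[\![Z]\!]\le C(L,\kappa,\gamma)$ for every $\gamma\in(0,\gamma_*)$.*

**Proof.** The condition $\gamma<\gamma_*$ says exactly that
$$
\lambda:=\rho\,\sqrt{\frac{1+\sin\pi\gamma}{1-\sin\pi\gamma}}<1.\tag{3.5}
$$

*Step 1: a nonexpansive relation at each time.* Fix $t$. Let $W'$ be a Brownian motion whose path on $[0,t]$ is independent of $W$, and which has the same increments as $W$ after $t$. Let $\Theta'$ solve (1.1) for $W'$. Apply Itô's formula on $[t,1]$, condition on both paths up to $t$, and use monotonicity. This gives
$$\langle X_t-X_t',Y_t-Y_t'\rangle\ge0\quad\text{a.s.}$$
The two pairs are independent with the same law. Hence any two points of its support satisfy $|\hat x-\hat y|\le|\hat x+\hat y|$. By Kirszbraun's theorem there is a $1$-Lipschitz map $\Psi_t$ with
$$X_t-Y_t=\Psi_t(X_t+Y_t).$$

*Step 2: change of variables.* The map $z\mapsto z-\sigma(t,x,y,z)$ is Lipschitz and strongly monotone with constant $1$. So for $S=(x,y)$, the equation $\sigma(t,S,\zeta)-\zeta=r$ has a unique solution $\zeta(t,S,r)$. Define the following functions of $(t,S,r)$:
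$$p=r+2\zeta,\qquad v=(r+\zeta,\zeta),\qquad\beta=(b,f)(t,S,\zeta).$$
They satisfy the hypothesis of Lemma 3(ii) with constants $C$. By (3.1), the Lipschitz constant of $p$ in $r$ is at most $\rho$. Write $\beta^\pm$ for the sum and difference of the two components of $\beta$. Put $S^*=(X,Y)$ and $r^*=\sigma(\cdot,\Theta)-Z$.

*Step 3: an iteration on one short interval.* Let $\tau$ be the reciprocal of an integer chosen below. Let $I=(a,a']\subset[0,1]$ with $a'=a+\tau$, and suppose that
$$J_a:=[\![(S^*,r^*)1_{[0,a]}]\!]<\infty.$$
Consider pairs $(S,r)$ in $L^2_{\mathbb F}$ supported in $I$ and $[0,a']$ respectively. On $[0,a']$, evaluate $p$ and $v$ at $(t,S^*1_{[0,a]}+S,r)$. Evaluate $\beta$ at the same point on $I$, but at $(t,S^*,r^*)$ on $[0,a]$. Define
$$
\begin{aligned}
\tilde S_t&=1_I(t)\Big(S^*_a+\int_a^t\beta\,ds+\int_a^tv\,dW\Big),\\
F&=\Psi_{a'}\Big(X_0+Y_0+\int_0^{a'}\beta^+ds+\int_0^{a'}p\,dW\Big)-\int_0^{a'}\beta^-ds,\qquad\tilde r=\mathcal Z(F).
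\end{aligned}
$$
The pair $(S^*1_I,r^*1_{[0,a']})$ is a fixed point of $(S,r)\mapsto(\tilde S,\tilde r)$. The differences for two inputs satisfy
$$
\|\Delta\tilde r\|\le(\rho+C\sqrt\tau)\|\Delta r\|+C\|\Delta S\|,\qquad
\|\Delta\tilde S\|\le C\sqrt\tau\,\big(\|\Delta r\|+\|\Delta S\|\big).\tag{3.6}
$$

Put $R=1+J_a+\|S\|+\|r\|$. By (3.4) and Lemmas 1–3,
$$
[\![p]\!]\le\rho[\![r]\!]+C[\![S]\!]+CR,\qquad
[\![v]\!]+[\![\beta1_I]\!]\le C\big([\![r]\!]+[\![S]\!]+R\big),
$$
and $q(S^*_a)+[\![\beta1_{[0,a]}]\!]\le CR$. Since $\Psi_{a'}$ is $1$-Lipschitz, the two inequalities of Lemma 2 give
$$
\sqrt{1-\sin\pi\gamma}\;[\![\tilde r]\!]\le q(F)\le\sqrt{1+\sin\pi\gamma}\;[\![p]\!]+C\sqrt\tau\,[\![\beta1_I]\!]+CR .
$$
Together with Lemma 3(iii), this yields
$$
[\![\tilde r]\!]\le(\lambda+C\sqrt\tau)[\![r]\!]+C[\![S]\!]+CR,\qquad
[\![\tilde S]\!]\le C\tau^{1/2-\gamma}\big([\![r]\!]+[\![S]\!]+R\big).\tag{3.7}
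$$

*Step 4: conclusion.* Put $\lambda'=(1+\lambda)/2$. Choose a weight $w$ large and then $\tau$ small, both depending only on $L,\kappa,\gamma$. By (3.6), the map contracts the norm $\|r\|+w\|S\|$ by the factor $\lambda'$. By (3.7),
$$[\![\tilde r]\!]+w[\![\tilde S]\!]\le\lambda'\big([\![r]\!]+w[\![S]\!]\big)+CR .$$
The iterates starting at $(0,0)$ converge in $L^2$ to the fixed point, and by (3.4) their $L^2$ norms are at most $C$. So their $[\![\cdot]\!]$ norms are at most $C(1+J_a)$. Lemma 3(i) gives $J_{a'}\le C(1+J_a)$.

Starting from $J_0=0$, we reach $J_1\le C$ in $1/\tau$ steps. Finally, apply Lemma 3(ii) to $Z=\zeta(\cdot,S^*,r^*)$. ∎

The next lemma uses the duality argument of Niu et al. (2024), with the dependence on $h$ tracked. Reisinger et al. (2020a) give a similar reduction for a related scheme.

**Lemma 6.** *Under Assumptions 1 and 2, $e_N\le C\big(h^{1/2}+h^\gamma[\![Z]\!]\big)$ for $\gamma\in(0,1/2)$.*

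**Proof.** Let $I_k=(t_k,t_{k+1}]$. We shall use Bessel's inequality in the form
$$
h^{-1}\big|\mathbb E_k[F\Delta W_k^\top]\big|^2\le\mathbb E_k|F-\mathbb E_kF|^2.\tag{3.8}
$$
Put $\bar Z_k=h^{-1}\mathbb E_k[Y_{t_{k+1}}\Delta W_k^\top]$, $\bar\Theta_k=(X_{t_k},\mathbb E_kY_{t_{k+1}},\bar Z_k)$ and
$$\epsilon^2=h+\sum_k\mathbb E\int_{I_k}|\Theta_t-\bar\Theta_k|^2dt .$$
By (3.4), the first two components contribute at most $Ch$. The values $h^{-1}\mathbb E_k\int_{I_k}Z\,dt$ form the orthogonal projection of $Z$ onto adapted step processes. By (3.8) applied to $\int_{I_k}f\,dt$, this projection differs from $\bar Z$ by at most $C\sqrt h$ in $L^2_{\mathbb F}$. Lemma 3(iv) thus gives $\epsilon\le C(h^{1/2}+h^\gamma[\![Z]\!])$.

It remains to prove $e_N\le C\epsilon$. Put $\hat x_k=X_{t_k}-x_k$, $\hat y_k=Y_{t_k}-y_k$, $\hat z_k=\bar Z_k-z_k$ and $\hat\theta_k=\bar\Theta_k-\theta_k$. Write
$$\hat\Gamma_k=(\hat f_k,\hat b_k,\hat\sigma_k)=\Gamma(t_k,\bar\Theta_k)-\Gamma(t_k,\theta_k).$$
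On $I_k$ let $(f^e,b^e,\sigma^e)=\Gamma(t,\Theta_t)-\Gamma(t_k,\bar\Theta_k)$. This residual has $L^2_{\mathbb F}$ norm at most $C\epsilon$, and
$$
\begin{aligned}
\hat x_{k+1}&=\hat x_k+h\hat b_k+\hat\sigma_k\Delta W_k+\int_{I_k}b^e dt+\int_{I_k}\sigma^e dW,\\
\hat y_k&=\mathbb E_k\hat y_{k+1}-h\hat f_k-\mathbb E_k\int_{I_k}f^e dt .
\end{aligned}
$$
Set $m_k=\hat y_{k+1}-\mathbb E_k\hat y_{k+1}$ and
$$
\mathcal D=|M\hat y_0|^2+h\sum_k\|Q_{t_k}(\mathbb E_k\hat y_{k+1},\hat z_k)\|^2,\qquad
\mathcal E^2=\max_k\big(\|\hat x_k\|^2+\|\hat y_k\|^2\big)+\sum_k\|m_k\|^2 .
$$
Domination and the discrete Gronwall lemma give $\max_k\|\hat x_k\|^2\le C(\mathcal D+\epsilon^2)$.

For the backward equation, we have $\|\mathbb E_k\hat y_{k+1}\|^2=\|\hat y_{k+1}\|^2-\|m_k\|^2$, and $h\|\hat z_k\|^2\le\|m_k\|^2$ by (3.8). Apply
$$|a+a'|^2\le(1+\vartheta h)|a|^2+\big(1+(\vartheta h)^{-1}\big)|a'|^2$$
with $\vartheta=\vartheta(L)$ large. For $h\le h_0(L)$ the term in $\hat z_k$ is absorbed, and
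$$
\|\hat y_k\|^2+\tfrac12\|m_k\|^2\le(1+Ch)\|\hat y_{k+1}\|^2+Ch\|\hat x_k\|^2+C\,\mathbb E\int_{I_k}|f^e|^2dt .
$$
Hence $\mathcal E^2\le C(\mathcal D+\epsilon^2)$. If $h>h_0$, then $N$ is bounded and the same conclusion follows by direct backward induction.

Finally,
$$
\begin{aligned}
\mathbb E\langle\hat x_{k+1},\hat y_{k+1}\rangle-\mathbb E\langle\hat x_k,\hat y_k\rangle
={}&h\,\mathbb E\langle\hat\Gamma_k,\hat\theta_k\rangle+\mathbb E\Big\langle\int_{I_k}\sigma^e dW,m_k\Big\rangle\\
&+\mathbb E\int_{I_k}\big(\langle b^e,\hat y_{k+1}\rangle+\langle f^e,\hat x_k\rangle\big)dt .
\end{aligned}
$$
Summing over $k$ and using monotonicity gives $\mathcal D\le C\epsilon\mathcal E$. Thus $\mathcal E\le C\epsilon$, and $e_N\le C(\mathcal E+\epsilon)\le C\epsilon$. ∎

We now construct the example. Let $\mathbb H$ be the real Euclidean space of Hermitian matrices of size $d+1$. Each $x\in\mathbb H$ splits orthogonally as $\operatorname{Re}x+i\operatorname{Im}x$, with real and imaginary parts taken entrywise. Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$. Identify $\mathbb R^d$ with the span of $e_1,\dots,e_d$, and let $\Pi$ be the projection onto it. For real vectors write
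$$u\wedge w=i(uw^\top-wu^\top)\in\mathbb H .$$
This matrix has rank at most $2$.

For $z=(z^1,\dots,z^d)\in\mathbb H^d$ define
$$
\ell(z)=\frac1{d+1}\,\Pi\sum_{j=1}^d(\operatorname{Re}z^j)e_j,\qquad(Gz)^j=\ell(z)\wedge e_j,\qquad G_0^j=d^{-1/2}\,e_0\wedge e_j .
$$
Put $u=\ell(z)$. The array $(ue_j^\top+e_ju^\top)_j$ has squared norm $2(d+1)|u|^2$, and this also equals its inner product with $\operatorname{Re}z$. Since $|Gz|^2=2(d-1)|u|^2$, Cauchy–Schwarz gives
$$
|Gz|\le|\operatorname{Re}z|.\tag{3.9}
$$
Also $|G_0|=\sqrt2$. The example is
$$
b=f=\Lambda=0,\qquad\sigma(z)=-z+2\rho\,Gz+2G_0,\qquad\Phi(x)=x+2\operatorname{abs}(\operatorname{Im}x).\tag{3.10}
$$

By (2.1) and (3.9), the right side of
$$
\xi=\int_0^1\big(G_0+\rho\,G\mathcal Z_t(\operatorname{abs}\xi)\big)\,dW_t\tag{3.11}
$$
is a $\rho$-contraction on $L^2(\mathcal F_1;\mathbb H)$. Let $\xi$ be its fixed point. It is purely imaginary, and $\operatorname{abs}\xi$ is real.

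**Lemma 7.** *System (3.10) satisfies Assumptions 1–3 with $L=3/\kappa$. Moreover, $i\operatorname{Im}X_1=\xi$, and $\operatorname{Im}x_N$ has rank at most $2N$.*

**Proof.** The maps $\sigma$ and $\Phi$ are $3$-Lipschitz, and $|\sigma(0)|<3$. The real part of $\hat\sigma-\hat z$ is $-2\operatorname{Re}\hat z$, while $\hat\sigma+\hat z=2\rho G\hat z$. Thus (3.9) gives (3.1). By (2.1),
$$\langle\Phi(x)-\Phi(\bar x),\hat x\rangle\ge|\hat x|^2-2|\operatorname{Re}\hat x|\,|\operatorname{Im}\hat x|\ge0 .$$
So Assumption 2 holds with $M=0$ and $Q_t(y,z)=z$.

Substitution in (1.1) shows that $X$ and $Y$ are the martingales with
$$X_1=\xi-\operatorname{abs}\xi+\mathbb E\operatorname{abs}\xi,\qquad Y_1=\xi+\operatorname{abs}\xi+\mathbb E\operatorname{abs}\xi .$$
In (1.2), $\operatorname{Im}x_k$ and $\operatorname{Im}y_k$ are martingales with the same terminal value. Hence $\operatorname{Im}z_k=\operatorname{Im}\sigma(z_k)$, which gives $i\operatorname{Im}\sigma(z_k)=G_0+\rho Gz_k$. Therefore
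$$i\operatorname{Im}x_N=\sum_{k<N}\big(d^{-1/2}e_0+\rho\,\ell(z_k)\big)\wedge\Delta W_k ,$$
a sum of $N$ matrices of rank at most $2$. ∎

The continuous solution, in contrast, stays far from matrices of low rank.

**Lemma 8.** *There are constants $c=c(\kappa)>0$ and $d_0=d_0(\kappa,\varepsilon)$ such that, for $d\ge d_0N^{1+\varepsilon}$ and all deterministic $\tau_1,\dots,\tau_N\in[0,1]$,*
$$
\mathbb E\,\delta_{2N}(\xi)\ge cN^{-\gamma_*},\qquad\big\|\xi-\mathbb E[\xi\mid W_{\tau_1},\dots,W_{\tau_N}]\big\|\ge cN^{-\gamma_*}.
$$

**Proof.** *Step 1: a deterministic limit equation.* Let $\mathcal K=\mathbb R\oplus L^2(0,1)$. Write $\iota=(1,0)$, and let $\mathbf 1$ be the constant function $1$ in the second summand. For an operator $B$ on $\mathcal K$, let $B(s,t)$ be the kernel of its compression to $L^2(0,1)$. Our convention is that $\varphi\otimes\psi$ has kernel $\varphi(s)\psi(t)$.

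For symmetric Hilbert–Schmidt $B$, let $\mathcal TB$ be the skew operator that annihilates $\iota$ and has kernel $\operatorname{sign}(t-s)B(s,t)$. By (2.1) and the contraction principle, there is a unique real skew Hilbert–Schmidt solution of
$$
A=\iota\otimes\mathbf 1-\mathbf 1\otimes\iota+\rho\,\mathcal T(\operatorname{abs}A).\tag{3.12}
$$
It depends only on $\kappa$.

Let $K$ have kernel $(\operatorname{abs}A)(s,t)1_{\{s<t\}}$. The compressions of $\operatorname{abs}A$ and $A$ to $L^2(0,1)$ are $K+K^*$ and $\rho(K-K^*)$. Since $\pm iA\le\operatorname{abs}A$ on the complexification,
$$\rho\,|\operatorname{Im}\langle Kv,v\rangle|\le\operatorname{Re}\langle Kv,v\rangle .$$
By Remark 1(ii), this is the sector of Lemma 4 with $\alpha=\frac12+\gamma_*$.

If $K$ were zero, the nonnegative operator $\operatorname{abs}A$ would annihilate $L^2(0,1)$, and so would $A$. But $\langle A\mathbf 1,\iota\rangle=1$. Thus Lemma 4 applies. As $K$ is the compression of $\frac12(\operatorname{abs}A+A/\rho)$, we have $\delta_{2N}(K)\le\delta_N(A)/\rho$. Hence
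$$
\delta_N(A)\ge cN^{-\gamma_*}\qquad\text{for all }N\ge1.\tag{3.13}
$$

*Step 2: operators as random matrices.* Define the random linear map
$$V:\mathcal K\to\mathbb R^{d+1},\qquad V(a,\varphi)=ae_0+d^{-1/2}\int_0^1\varphi\,dW .$$
For $B$ of finite rank put $\mathcal I(B)=VBV^\top-\mathbb E[VBV^\top]$. The covariance formula for Wiener integrals gives
$$
\|\mathcal I(B)\|^2=\|B\|_2^2-\langle B\iota,\iota\rangle^2+\frac1d\iint B(s,t)B(t,s)\,ds\,dt .
$$
So $\mathcal I$ extends to all Hilbert–Schmidt operators, with $\|\mathcal I(B)\|\le\sqrt2\,\|B\|_2$. For skew $B$ we also have $\|\mathcal I(B)\|\ge\|B\|_2/\sqrt2$.

If $B$ is symmetric, Itô's formula gives
$$\mathcal Z^j_t(\mathcal I(B))=w_te_j^\top+e_jw_t^\top,\qquad\text{where }\ \Pi w_t=\frac1d\int_0^tB(s,t)\,dW_s .$$
The map $\ell$ sends this array to $\Pi w_t$. Consequently
$$
\int_0^1G\mathcal Z(\mathcal I(B))\,dW=i\,\mathcal I(\mathcal TB),\qquad G_0W_1=i\,\mathcal I(\iota\otimes\mathbf 1-\mathbf 1\otimes\iota).\tag{3.14}
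$$

*Step 3: $V$ is nearly an isometry on the relevant vectors.* Let $a_1=a_2\ge a_3=a_4\ge\cdots$ be the singular values of $A$. Write
$$A=\sum_la_{2l}(\psi_{2l-1}\otimes\psi_{2l}-\psi_{2l}\otimes\psi_{2l-1}),\qquad\operatorname{abs}A=\sum_ja_j\,\psi_j\otimes\psi_j ,$$
with $(\psi_j)$ orthonormal. Let $A_m$ be the part with indices at most $m=2\lfloor d/2\rfloor$. Put
$$
\eta_d^2=\sum_j\min(1,j/d)\,a_j^2=\frac1d\sum_{l=0}^{d-1}\delta_l(A)^2 .
$$
Then $\|A-A_m\|_2\le\eta_d$, and $\eta_d\to0$ as $d\to\infty$.

Choose orthonormal $\varphi_1,\dots,\varphi_m\in L^2(0,1)$ with $\psi_j\in\operatorname{span}(\iota,\varphi_1,\dots,\varphi_j)$ for $j\le m$. Restrict $V$ to the span of $\iota,\varphi_1,\dots,\varphi_m$. The vectors $V\varphi_j$ are independent with law $N(0,I_d/d)$. Let $U$ be the random isometry that sends $\iota$ to $e_0$ and $(\varphi_j)$ to the Gram–Schmidt orthonormalization of $(V\varphi_j)$.

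We use two standard facts about Gaussian matrices with $m\le d$.

- $\mathbb E\|V\|_{\rm op}^4\le C$ (Davidson and Szarek, 2001, Theorem II.13).
- In the expansion $V\varphi_l=\sum_{p\le l}R_{pl}U\varphi_p$, the coefficients are independent, $R_{pl}\sim N(0,1/d)$ for $p<l$, and $dR_{pp}^2\sim\chi^2_{d-p+1}$. This is Bartlett's decomposition (Muirhead, 1982, Theorem 3.2.14).

In particular $\|R_{pp}-1\|_{L^4}^2\le Cp/d$. With $c_l=\langle\psi_j,\varphi_l\rangle$, the vector $(V-U)\psi_j$ has coordinates
$$(R_{pp}-1)c_p+\sum_{p<l\le j}R_{pl}c_l,\qquad p\le j .$$
Hence $\|(V-U)\psi_j\|_{L^4}^2\le Cj/d$. For $B=A_m$ or $B=\operatorname{abs}A_m$,
$$|VBV^\top-UBU^\top|^2\le(1+\|V\|_{\rm op})^2\sum_{j\le m}a_j^2|(V-U)\psi_j|^2 .$$
Cauchy–Schwarz now gives $\|VBV^\top-UBU^\top\|\le C\eta_d$ for both choices of $B$.

We have $\mathcal I(A_m)=VA_mV^\top$ and $\operatorname{abs}(UA_mU^\top)=U(\operatorname{abs}A_m)U^\top$. Since $\mathcal Z$ ignores constants, (2.1) yields
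$$\big\|\mathcal Z(\operatorname{abs}\mathcal I(A))-\mathcal Z(\mathcal I(\operatorname{abs}A))\big\|\le C\eta_d .$$
By (3.12) and (3.14), $i\mathcal I(A)$ therefore solves (3.11) up to an error $C\eta_d$. The contraction property gives
$$
\|\xi-i\mathcal I(A)\|+\|\xi-iUA_mU^\top\|\le C\eta_d.\tag{3.15}
$$

*Step 4: conclusion.* The matrix $UA_mU^\top$ has the same nonzero singular values as $A_m$, and $\delta_{2N}$ is $1$-Lipschitz. Thus
$$
\mathbb E\,\delta_{2N}(\xi)\ge\delta_{2N}(A)-C\eta_d.\tag{3.16}
$$
Let $P$ project onto the span of $\iota$ and the functions $1_{[0,\tau_j]}$. Its rank is at most $2N$. Gaussian conditioning gives $\mathbb E[\mathcal I(A)\mid W_{\tau_1},\dots,W_{\tau_N}]=\mathcal I(PAP)$. Since $A-PAP$ is skew,
$$
\big\|\xi-\mathbb E[\xi\mid W_{\tau_1},\dots,W_{\tau_N}]\big\|\ge\delta_{2N}(A)/\sqrt2-C\eta_d.\tag{3.17}
$$

It remains to estimate $\eta_d$. Take $\gamma=\gamma_*/(1+\varepsilon)$. Lemmas 5–7 give $\mathbb E\,\delta_{2N}(\xi)\le e_N\le C_\varepsilon N^{-\gamma}$ for all $d$ and $N$. Letting $d\to\infty$ in (3.16), we get $\delta_{2N}(A)\le C_\varepsilon N^{-\gamma}$. Hence $\eta_d\le C_\varepsilon d^{-\gamma}$.

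For $d\ge d_0N^{1+\varepsilon}$ this is at most $C_\varepsilon d_0^{-\gamma}N^{-\gamma_*}$. With $d_0$ large, (3.13), (3.16) and (3.17) prove the lemma. ∎

**Proof of Theorem 1.** Part (a) follows from Lemmas 5 and 6. For (b), take system (3.10). Since $i\operatorname{Im}X_1=\xi$, the second bound of Lemma 8 gives (3.2). The function $\phi(x)=\delta_{2N}(\operatorname{Im}x)$ is $1$-Lipschitz and vanishes at $x_N$ by Lemma 7. So the first bound of Lemma 8 gives (3.3). Finally, (3.3) implies $e_N\ge cN^{-\gamma_*}$, which together with (a) proves the last assertion. ∎

**Remark 2.** Equation (3.11) is itself an FBSDE, with diffusion coefficient $G_0+\rho Gz$ and terminal function $\operatorname{abs}$. The product of their Lipschitz constants is at most $\rho<1$, so the contraction condition of X. Zhang (2026) holds. The terminal state of its Euler scheme again has rank at most $2N$. By Lemma 8, any bound $e_N\le C_dN^{-1/2}$ valid for all $N$, for this equation or for (3.10), must have
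$$C_d\ge d^{\,1/2-\gamma_*-o(1)} .$$

## 4 Applications in a convex control problem

We return to the hedging problem. As in the forward linear-quadratic problem of Niu et al. (2024), the initial state is chosen together with the control. For $x_0\in\mathbb R^n$ and an $\mathbb R^{n\times d}$-valued $u\in L^2_{\mathbb F}$, put
$$
X_1=x_0+\int_0^1(\sigma_0+u_t)\,dW_t,\qquad
J(x_0,u)=\frac12|x_0|^2+\frac12\,\mathbb E\int_0^1\langle Ru_t,u_t\rangle\,dt+\mathbb E\phi(X_1).
$$

**Problem (CC).** Minimize $J$ over all pairs $(x_0,u)$.

**Assumption 4.** For a given $\nu>1$, the operator $R$ is deterministic and symmetric with spectrum in $[1/\nu,\nu]$. The function $\phi$ is $1/\nu$-strongly convex with $\nu$-Lipschitz gradient. The constant $\sigma_0$ satisfies $|\sigma_0|\le2\nu$.

Let $\Delta_N$ be the increase in the optimal value when $u$ must be constant on each interval of the uniform grid. Let $\Delta_N'\le\Delta_N$ be the increase when $u$ must be constant on $N$ intervals whose endpoints are freely chosen stopping times.

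**Theorem 2.** *Let $\gamma_\nu=\frac2\pi\arctan\frac{2\nu}{1+\nu^2}$.*

*(a) Under Assumption 4, $\Delta_N\le C(\nu,\gamma)N^{-2\gamma}$ for every $\gamma\in(0,\gamma_\nu)$.*

*(b) For each $d\ge2$ there is a problem satisfying Assumption 4, with $n=(d+1)^2$, such that for every $\varepsilon>0$,*
$$\Delta_N'\ge c(\nu)N^{-2\gamma_\nu}\qquad\text{whenever }d\ge d_0(\nu,\varepsilon)N^{1+\varepsilon}.$$

**Proof.** Put $\sqrt\rho=(\nu-1)/(\nu+1)$ and define $\kappa$ by (3.1). Then $\gamma_*=\gamma_\nu$. By strong convexity there is a unique optimal pair $(x_0^*,u^*)$. With $Y_1=\nabla\phi(X_1)$, it is characterized by
$$
x_0^*+\mathbb EY_1=0,\qquad Ru^*+\mathcal Z(Y_1)=0.\tag{4.1}
$$
Writing $J^*$ for the optimal value, we also have
$$
J(x_0,u)-J^*\ge\frac1{2\nu}\|u-u^*\|^2,\qquad J(x_0^*,u)-J^*\le\nu\|u-u^*\|^2.\tag{4.2}
$$

(a) Differences of points on the graph of $\nabla\phi$ satisfy
$$|\hat x|^2+|\hat y|^2\le(\nu+1/\nu)\langle\hat x,\hat y\rangle$$
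(Nesterov, 2004, Theorem 2.1.12). Hence $X_1-Y_1=\Psi(X_1+Y_1)$ for a $\sqrt\rho$-Lipschitz map $\Psi$. By (4.1), the process $r=\sigma_0+(1+R)u^*$ is the fixed point of
$$
r\longmapsto\tilde r=\mathcal Z\Big(\Psi\Big(\int_0^1\big(\sigma_0+(1-R)(1+R)^{-1}(r-\sigma_0)\big)dW\Big)\Big).
$$
The operator $(1-R)(1+R)^{-1}$ has norm at most $\sqrt\rho$, so this map is a $\rho$-contraction on $L^2_{\mathbb F}$. Lemmas 2 and 3 give $[\![\tilde r]\!]\le\lambda[\![r]\!]+C$, with $\lambda<1$ as in (3.5). Iterating from $0$ and using Lemma 3(i), we obtain $[\![u^*]\!]\le C$. Lemma 3(iv) and (4.2) prove (a).

(b) Work in $\mathbb H$ and put $B=\sqrt\rho\,(G+G^*)$. The map $G$ sends real arrays to imaginary ones and annihilates imaginary ones. So (3.9) gives $\|B\|_{\rm op}\le\sqrt\rho$. Choose
$$
R=(1-B)(1+B)^{-1},\qquad\sigma_0=(1-B)^{-1}G_0,\qquad\phi(x)=\frac1{2\nu}|x_+|^2+\frac\nu2|x_-|^2,
$$
where $x_\pm$ are the positive and negative parts of the matrix $x$. Traces of convex functions of a Hermitian matrix are convex, so Assumption 4 holds.

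Let $\xi$ solve (3.11), and put
$$X_1=\tfrac12(\xi+\sqrt\rho\operatorname{abs}\xi),\qquad Y_1=\tfrac12(\xi-\sqrt\rho\operatorname{abs}\xi).$$
Diagonalizing $\xi$ shows that $Y_1=\nabla\phi(X_1)$. Also $\mathbb EX_1+\mathbb EY_1=0$. The process $H=\sqrt\rho\,\mathcal Z(\operatorname{abs}\xi)$ is real, so $\mathcal Z(\xi)=G_0+BH$. Therefore
$$2\mathcal Z(X_1)=G_0+(1+B)H,\qquad2\mathcal Z(Y_1)=G_0-(1-B)H .$$
It follows that $R(\mathcal Z(X_1)-\sigma_0)=-\mathcal Z(Y_1)$. By (4.1), the optimal control is $u^*=\mathcal Z(X_1)-\sigma_0$.

Let $\mathcal P$ be the orthogonal projection of $\mathbb H^d$ onto $\{(a\wedge e_j)_j:a\in\mathbb R^{d+1}\}$. Then $2\mathcal P(\sigma_0+u^*)=\mathcal Z(\xi)$. If $u$ is constant on $N$ stochastic intervals $(\tau_k,\tau_{k+1}]$, then for some random vectors $a_k$,
$$2\int_0^1\mathcal P(\sigma_0+u)\,dW=\sum_{k<N}a_k\wedge(W_{\tau_{k+1}}-W_{\tau_k}).$$
This matrix has rank at most $2N$. The Itô isometry gives $2\|u-u^*\|\ge\mathbb E\,\delta_{2N}(\xi)$. Lemma 8 and (4.2) prove (b). ∎

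## 5 Conclusion

Under Assumptions 1–3 with $L\ge3/\kappa$, the convergence exponent of the FBSΔE (1.2), uniformly in the state and noise dimensions, is $\pi^{-1}\arcsin\kappa$. No method based on $N$ fixed observations of the Brownian path improves it. Since $\kappa$ can be arbitrarily small, the domination-monotonicity conditions do not give a dimension-free order that is independent of their constants. The same loss occurs for strongly convex control problems, even with adaptive trading dates.

Two questions are not settled here. We do not know whether the upper bound holds at the endpoint $\gamma=\gamma_*$. We also do not know the sharp exponent when $d$ stays fixed and only the state dimension grows. In that regime Theorem 1(a) still applies, but our lower bound does not.
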